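\documentclass[graybox]{svmult}

\usepackage{mathptmx}
\usepackage{natbib}
\usepackage{amssymb,amsmath}

\begin{document}

\title*{Optimal Projections via a Centroid Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{The Euclidean norm on $\mathbb{R}^p$ can be approximated by a multiple of the sum of the absolute values of $n$ one-dimensional projections.
The main result of \citet{yu2019} identifies the directions with the least worst-case error in two cases: they are equally spaced when $p=2$, and orthonormal when $n=p$.
We derive both cases, including uniqueness, from a single inequality whose proof is one line.
The argument needs no calculus, no trigonometric sums, no facts about polytopes, and no averaging over sign patterns.
In the plane it improves the bound on the mean squared error from $O(n^{-2})$ to $O(n^{-4})$.
The same inequality gives an elementary solution of the case $n=p+1$, which was previously obtained by Steiner symmetrization.}

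\section{Introduction}
\label{sec:intro}

Statistics such as the energy statistic and the distance covariance are built from all pairwise distances in a sample.
Fast algorithms are available for univariate data \citep{huo2016}, so it is natural to handle multivariate data by projecting them onto lines.
\citet{huang2017} use random lines.
\citet{yu2019} instead fix unit vectors $u_1,\ldots,u_n\in\mathbb{R}^p$ in advance and use the approximation
\begin{equation}
\label{eq:approx}
\|v\|\approx C_n f(v), \qquad f(v)=\sum_{i=1}^n \left|u_i^Tv\right|.
\end{equation}
The best directions maximize $V_{\min}/V_{\max}$, where $V_{\min}$ and $V_{\max}$ are the extreme values of $f$ on the unit sphere.
The main result of their paper, stated in two parts as its Theorems 2 and 5, gives these directions when $p=2$ and when $n=p$.

We prove both parts by the same two steps.
\begin{enumerate}\setlength\itemindent{1em}
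\item[{\bf S1.}] If no hyperplane $u_i^\perp$ strictly separates two of the unit vectors $w_1,\ldots,w_k$, then $V_{\min}/V_{\max}$ is at most the norm of their centroid.
\item[{\bf S2.}] Choose such vectors far apart. For $p=2$, take the ends of a longest arc cut out by the lines $u_i^\perp$. For $n=p$, take the normalized dual basis with greedily chosen signs.
\end{enumerate}

The closest earlier work is the original proof, which treats the two cases by different computations.
For $p=2$, \citet{yu2019} bound the objective by a quotient of trigonometric sums and differentiate it.
Their computation checks that equal spacing is a stationary point, which does not by itself give global optimality.
For $n=p$, they prove two lemmas on the minimizers of $f$, evaluate $f$ at signed sums of the normalized dual basis, and average over all $2^p$ signs.
The dual basis, and the additivity of $f$ on it, are taken from their proof.
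Our observation is that this additivity makes the two lemmas unnecessary and settles the planar case as well.

Shorter proofs than the original can be assembled from convex geometry.
The function $f$ is the support function of the zonotope $\sum_i[-u_i,u_i]$, whose inradius and circumradius are $V_{\min}$ and $V_{\max}$; see \citet[Section 2]{joos2022}.
For $p=2$, one shows that the zonotope has at most $2n$ sides and applies the classical inequality $r/R\le\cos(\pi/N)$ for convex $N$-gons, with its equality case; see \citet{fejestoth1948} for inequalities of this kind.
For $n=p$, the optimal value reflects the classical Banach--Mazur distance $\sqrt p$ between the cube and the ball \citep[Section 2]{lassak2026}.
Here one identifies $V_{\max}$ with the largest norm of a signed sum of the $u_i$, averages over the signs as in \citet[Section 4]{ambrus2019}, and bounds $V_{\min}$ separately.
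Finally, \citet[Corollary 2]{joos2022} cover both $n=p$ and $n=p+1$, by combining Steiner symmetrization with a theorem of \citet{bezdek2000} on intrinsic volumes.

Thus the optimal configurations are known, and our contribution is the proof.
The longest-arc step is a form of the pigeonhole argument behind the polygon inequality, and the greedy choice of signs is standard in vector balancing.
Step {\bf S1} lets us apply both directly to $f$.
It removes the passage to a polytope and the formula for $V_{\max}$, and it bounds the ratio without estimating either of its terms.
Uniqueness is then read off from the same line that gives the bound.
The saving is modest against either classical argument taken alone, since each is already short.
It is substantial against the original proof and the proof by symmetrization.

Section \ref{sec:formulation} sets up the problem and states the centroid bound.
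Section \ref{sec:anal} states the two parts of the main result.
Section \ref{sec:further}, which is not needed for them, treats $n=p+1$.
Section \ref{sec:conc} concludes, and the proofs are collected in the appendix (Section \ref{sec:appendix}).

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\ell_1$ norm, and $u^\perp$ is the hyperplane orthogonal to $u$.
We assume $n,p\ge2$.
When $n=1$ or $p=1$, all configurations agree up to rotation and signs, and there is nothing to optimize.

\section{Problem formulation}
\label{sec:formulation}

The task is to minimize the worst relative error in \eqref{eq:approx}:
\begin{equation}
\label{eq:minimax}
\min_{C_n,\ \|u_1\|=\cdots=\|u_n\|=1}\ \ \max_{\|v\|=1}\ \left|C_nf(v)-1\right|.
\end{equation}
For given directions, put
$$
V_{\min}=\min_{\|v\|=1}f(v),\qquad
V_{\max}=\max_{\|v\|=1}f(v)>0,\qquad
\rho=\frac{V_{\min}}{V_{\max}}.
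$$
The following reduction is Theorem 1 of \citet{yu2019}.
We use it only to translate statements about $\rho$ into statements about the error, and we include its proof.

\begin{theorem}
\label{thm:reduction}
For fixed directions, the least worst-case error is $(1-\rho)/(1+\rho)$, attained at $C_n=2/(V_{\min}+V_{\max})$.
Hence the optimal directions in \eqref{eq:minimax} are exactly those that maximize $\rho$.
\end{theorem}

The ratio $\rho$ is unchanged if we relabel the $u_i$, change their signs, or rotate them together.
Uniqueness is always understood up to these operations.

\begin{definition}[aligned vectors]
Vectors $w_1,\ldots,w_k$ are \emph{aligned} if, for each $i$, the numbers $u_i^Tw_1,\ldots,u_i^Tw_k$ are all nonnegative or all nonpositive.
\end{definition}

\begin{lemma}[centroid bound]
\label{lem:centroid}
If $w_1,\ldots,w_k$ are aligned unit vectors, then
$$
\rho\le\frac{\|w_1+\cdots+w_k\|}{k}.
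$$
\end{lemma}

\section{Exact solutions}
\label{sec:anal}

We apply Lemma \ref{lem:centroid} with $k=p$ vectors, first for $p=2$ and then for $n=p$.

\subsection{The case of dimension $2$}

Write $u_i=(\cos\theta_i,\sin\theta_i)^T$.
The next statement contains Theorem 2 of \citet{yu2019}.

\begin{theorem}
\label{thm:plane}
If $p=2$, then $\rho\le\cos\frac{\pi}{2n}$.
Equality holds if and only if, after a rotation and a relabeling,
\begin{equation}
\label{eq:equal}
\theta_i\equiv\frac{(i-1)\pi}{n}\pmod{\pi},\qquad i=1,\ldots,n.
\end{equation}
\end{theorem}

The error rate follows without any integration.

\begin{corollary}
\label{cor:rate}
If $p=2$, the optimal value of \eqref{eq:minimax} is $\tan^2\frac{\pi}{4n}$.
With the optimal directions and constant, every random unit vector $v$ satisfies
$$
\mathbb{E}\left|C_nf(v)-1\right|^2\le\tan^4\frac{\pi}{4n}=O\left(\frac1{n^4}\right).
$$
\end{corollary}

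This strengthens the bound $O(n^{-2})$ given for uniform $v$ in Theorem 3 of \citet{yu2019}.

\subsection{The case of as many projections as dimensions}

The next statement contains Theorem 5 of \citet{yu2019}.

\begin{theorem}
\label{thm:basis}
If $n=p$, then $\rho\le1/\sqrt p$.
Equality holds if and only if $u_1,\ldots,u_p$ form an orthonormal basis.
\end{theorem}

\textbf{Remark:} \textit{The proofs of the upper bounds in Theorems \ref{thm:plane} and \ref{thm:basis} do not use the lengths of the $u_i$.
In these two cases, therefore, giving each projection its own positive weight cannot reduce the optimal worst-case error.}

\section{One more projection than the dimension}
\label{sec:further}

For $p>2$ and $n=p+1$, \citet{yu2019} use a numerical search.
The exact answer is contained, in the language of zonotopes, in \citet[Corollary 2]{joos2022}.
Lemma \ref{lem:centroid} reduces it to the expansion of a sum of squares.

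\begin{theorem}
\label{thm:simplex}
If $n=p+1$ and $k=\lfloor n/2\rfloor$, then
$$
\rho^2\le\frac{n}{2k(n-k)}.
$$
Equality holds if and only if, up to signs, the $u_i$ are the vertices of a regular simplex centered at the origin.
\end{theorem}

\section{Conclusion}
\label{sec:conc}

The function $f$ is additive on aligned vectors, so the norm of the centroid of aligned unit vectors bounds $V_{\min}/V_{\max}$.
This one fact yields the optimal projection directions, with uniqueness, for $p=2$ and $n=p$, and also for $n=p+1$.
The bound is valid for all $n$ and $p$, but we do not determine the optimal directions in the remaining cases with $n>p$.

\section{Appendix}
\label{sec:appendix}

The proof of the main result consists of Sections \ref{app:lemma}, \ref{app:plane} and \ref{app:basis}.
No result from the cited papers is assumed.

\subsection{Proof of Theorem \ref{thm:reduction}}

\begin{proof}
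A negative $C_n$ is worse than $C_n=0$.
For $C_n\ge0$, the worst-case error is $\max\{1-C_nV_{\min},\,C_nV_{\max}-1\}$.
The first term is nonincreasing in $C_n$ and the second is increasing.
They agree at $C_n=2/(V_{\min}+V_{\max})$, where both equal $(1-\rho)/(1+\rho)$.
This value is strictly decreasing in $\rho$. \qed
\end{proof}

\subsection{Proof of Lemma \ref{lem:centroid}}
\label{app:lemma}

\begin{proof}
The absolute value is additive on numbers of the same sign, so
$$
kV_{\min}\le\sum_{j=1}^k f(w_j)=f\Big(\sum_{j=1}^k w_j\Big)\le V_{\max}\Big\|\sum_{j=1}^k w_j\Big\|. \qquad\qed
$$
\end{proof}

\subsection{Proof of Theorem \ref{thm:plane}}
\label{app:plane}

\begin{proof}
The lines $u_i^\perp$ cut the unit circle into at most $2n$ arcs.
Let a longest arc have endpoints $a,b$ and length $\delta$, so that $\pi/n\le\delta\le\pi$.
No $u_i^Tv$ changes sign along this arc.
Thus $a,b$ are aligned, and Lemma \ref{lem:centroid} gives
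$$
\rho\le\frac{\|a+b\|}{2}=\cos\frac{\delta}{2}\le\cos\frac{\pi}{2n}.
$$
Equality forces $\delta=\pi/n$.
Then there are $2n$ arcs, all of this length, which is \eqref{eq:equal}.

Conversely, under \eqref{eq:equal} the function $f$ is invariant under rotation by $\pi/n$.
Hence $f(a)=f(b)$, and $f(v)/\|v\|$ takes all of its values on the chord $[a,b]$.
On this chord $f$ is constant, because it is linear on the sector between $a$ and $b$, while $\|v\|$ ranges from $\cos\frac{\pi}{2n}$ to $1$.
So $\rho=\cos\frac{\pi}{2n}$. \qed
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}

\begin{proof}
By Theorems \ref{thm:reduction} and \ref{thm:plane}, the optimal value is
$(1-\cos\frac{\pi}{2n})/(1+\cos\frac{\pi}{2n})=\tan^2\frac{\pi}{4n}$.
The mean squared error is at most the square of the worst-case error. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:basis}}
\label{app:basis}

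\begin{proof}
For each $j$, take a unit vector $w_j$ orthogonal to the $p-1$ vectors $u_i$, $i\ne j$.
For each $i$, at most one of the numbers $u_i^Tw_j$ is nonzero, so the $w_j$ are aligned whatever their signs.
Choose these signs in turn so that $w_j^T(w_1+\cdots+w_{j-1})\le0$.
Lemma \ref{lem:centroid} gives
$$
p^2\rho^2\le\Big\|\sum_{j=1}^p w_j\Big\|^2
=p+2\sum_{j=2}^p w_j^T(w_1+\cdots+w_{j-1})
\le p-2\left|w_1^Tw_2\right|.
$$
Hence $\rho\le1/\sqrt p$.
Any two indices can be listed first, so equality forces the $w_j$ to form an orthonormal basis.
Since $u_i$ is orthogonal to every $w_j$ with $j\ne i$, we then have $u_i=\pm w_i$.

Conversely, if the $u_i$ are orthonormal, then $f$ is the $\ell_1$ norm in this basis.
So $\|v\|\le f(v)\le\sqrt p\,\|v\|$, and $\rho\ge1/\sqrt p$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:simplex}}

\begin{proof}
Take a nontrivial relation $\sum_i c_iu_i=0$.
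After changing signs of the $u_i$, we may assume that all $c_i\ge0$.
For each $i<j$ there is a unit vector $w_{ij}$ with
\begin{equation}
\label{eq:wij}
u_i^Tw_{ij}\ge0\ge u_j^Tw_{ij},\qquad u_\ell^Tw_{ij}=0\quad(\ell\ne i,j).
\end{equation}
Indeed, take a unit vector $w$ orthogonal to the $p-1$ vectors $u_\ell$, $\ell\ne i,j$.
If $c_i+c_j>0$, then $c_iu_i^Tw+c_ju_j^Tw=0$ gives $(u_i^Tw)(u_j^Tw)\le0$.
If $c_i=c_j=0$, those $p-1$ vectors are dependent, and we can take $w$ orthogonal to $u_j$ as well.
In both cases one of $\pm w$ satisfies \eqref{eq:wij}.
Put $w_{ji}=-w_{ij}$, so that \eqref{eq:wij} holds for all $i\ne j$, and define
$$
y_i=\frac1n\sum_{j\ne i}w_{ij},\qquad Q=\sum_{i=1}^n\|y_i\|^2.
$$
Then $\sum_iy_i=0$, and so $\sum_{i\ne j}y_i^Ty_j=-Q$.

Let $S$ be a set of $k$ indices.
The $k(n-k)$ vectors $w_{ij}$ with $i\in S$ and $j\notin S$ are aligned: their inner products with $u_\ell$ are nonnegative for $\ell\in S$ and nonpositive for $\ell\notin S$.
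By antisymmetry, their sum is $n\sum_{i\in S}y_i$.
Applying Lemma \ref{lem:centroid}, squaring, and averaging over all such $S$, we get
\begin{equation}
\label{eq:average}
\left(\frac{k(n-k)}{n}\,\rho\right)^2
\le\left(\frac kn-\frac{k(k-1)}{n(n-1)}\right)Q
=\frac{k(n-k)}{n(n-1)}\,Q.
\end{equation}
Both $\sum_{i<j}w_{ij}^T(y_i-y_j)$ and $\sum_{i<j}\|y_i-y_j\|^2$ equal $nQ$, so
\begin{equation}
\label{eq:squares}
0\le\sum_{i<j}\left\|w_{ij}-(y_i-y_j)\right\|^2=\frac{n(n-1)}2-nQ.
\end{equation}
Thus $Q\le(n-1)/2$, and \eqref{eq:average} gives the stated bound.

If equality holds, then \eqref{eq:squares} gives $y_i-y_j=w_{ij}$ for all $i\ne j$.
So the $y_i$ are the vertices of a regular simplex with unit edges, centered at the origin.
By \eqref{eq:wij}, $u_\ell$ is normal to the facet opposite $y_\ell$, and hence $u_\ell=\pm y_\ell/\|y_\ell\|$.

Conversely, identify $\mathbb{R}^p$ with $H=\{x\in\mathbb{R}^n:\sum_ix_i=0\}$.
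The normalized projections of the coordinate vectors onto $H$ form a centered regular simplex, for which $f$ is a constant multiple of $\|x\|_1$.
Let $x\in H$ have $\|x\|_1=2$ and exactly $r$ positive entries.
These entries sum to $1$ and the others sum to $-1$, so
$$
\frac{n}{k(n-k)}\le\frac1r+\frac1{n-r}\le\|x\|^2\le2,
$$
where the middle inequality is Cauchy--Schwarz.
Since $\rho$ is the ratio of the least to the greatest value of $\|x\|$ on $\{x\in H:\|x\|_1=2\}$, we get $\rho^2\ge n/(2k(n-k))$. \qed
\end{proof}

\end{document}
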